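\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,framed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}{\par\noindent{\em Proof.}\ }{\hfill$\Box$\par\medskip}

\newcommand{\rline}{{\mathbb R}}
\newcommand{\PPP}{{\mathbf P}}
\newcommand{\Ascr}{{\mathcal A}}
\newcommand{\Cscr}{{\mathcal C}}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{{\rm d}}
\newcommand{\sat}{\mathop{\rm sat}}

\begin{document}
\title{The price of global integral control\\ of stable nonlinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A saturating integrator can regulate a stable nonlinear plant from a
large set of initial states, but its gain may have to shrink as this set
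grows. We determine how much speed any error feedback controller must
give up in the worst case. Let the plant be $\dot x=f(x,u)$, $y=g(x)$,
with $f,g$ of class $C^1$, scalar $y$, and $u$ in a compact interval. We
assume that for constant $u$ we have
$\|x(t)-\Xi(u)\|\leq m(\rho)e^{-t}\rho$, where $\rho=\|x(0)-\Xi(u)\|$,
$\Xi$ is Lipschitz and $m$ is nondecreasing. Up to the unit of time, this
means global asymptotic and uniform local exponential stability. We also
assume that the slope of $G=g\circ\Xi$ has a positive lower bound. The
controller should regulate from all initial states within distance $R$
of the equilibria, and it should complete successive set-point changes
within the times $2\leq h_1\leq h_2\leq\ldots$\,. We show that these
demands are governed by the recursion $R_0=R$,
$R_j=m(R_{j-1})e^{-h_j}R_{j-1}$. If $R_j\to0$, then a sampled saturating
integrator that uses $G$ meets them, after a constant is added to each
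$h_j$. If $R_j\to\infty$ and $R\geq8$, then there is a smooth third order
plant with this $m$ for which no causal error feedback controller meets
them with $55R$ in place of $R$. We deduce that each plant satisfying our
assumptions can be regulated from all initial states, using growing
sampling intervals. However, all the plants with a given $m$ can be
globally asymptotically stabilized at every interior set-point by
time-invariant error feedback if and only if $m$ is bounded.
\end{abstract}

\section{Introduction and the definition of the sampled saturating
integrator}\label{sec1}

In this paper we study how the size of the region of attraction limits
the speed of set-point control. The plant $\PPP$ is given by
\begin{equation}\label{plant}
 \dot x=f(x,u),\qquad y=g(x),
\end{equation}
with $f,g$ of class $C^1$, $x\in\rline^n$ and scalar $u,y$. The input
must stay in $U=[u_{min},u_{max}]$. To each constant input $u\in U$
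corresponds an equilibrium $\Xi(u)$, which attracts all of $\rline^n$ and
is locally exponentially stable. The steady state map $G=g\circ\Xi$ is
increasing, with slope bounded away from zero. We write
$G(U)=[y_{min},y_{max}]$ and $u_r=G^{-1}(r)$. The precise assumptions are
in Sections \ref{sec2} and \ref{sec3}.

By a {\em controller} we mean any causal rule that produces a measurable
input $u$, with values in $U$, from the continuous error signal $e=r-y$.
We only require that the feedback loops under discussion have unique
maximal solutions. The controller may be time-varying, adaptive,
discontinuous or infinite-dimensional, and it may be designed with full
knowledge of $f$ and $g$. It does not measure $r$ separately, which is
the situation when $r$ includes an unknown offset of the output. The
controller {\em regulates $\PPP$ from} $B\subset\rline^n$ if, for every
constant $r\in(y_{min},y_{max})$ and every $x(0)\in B$, the closed-loop
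trajectory exists for all $t\geq0$ and
$$ x(t)\to\Xi(u_r),\qquad u(t)\to u_r,\qquad y(t)\to r. $$
If $B=\rline^n$, then it regulates $\PPP$ {\em globally}.

Weiss and Natarajan \cite{WeNa} studied the saturating integrator, which
obeys $\dot u=ke$ except that it stops at the ends of $U$. Under the
above hypotheses, together with assumptions on the existence of
trajectories for all time, they proved that for every compact $B$ it
regulates from $B$ if $k>0$ is small enough. They close by observing that
a larger $B$ may force a smaller $k$, and hence a slower loop. This
raises two questions. Is the loss of speed due to this controller, or
does every controller suffer it? And can $B$ be all of $\rline^n$?

To compare arbitrary controllers, we measure speed by an experiment. Time
is measured in units of the open-loop time constant. A {\em schedule} is
a sequence $h=(h_1,h_2,\ldots)$ with $2\leq h_1\leq h_2\leq\ldots$\,, and
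$h+C$ denotes the sequence $(h_j+C)$. We put
\begin{equation}\label{times}
 t_0=0,\qquad t_1=3,\qquad t_{j+1}=t_j+h_j\quad(j\geq1).
\end{equation}
A nominal input $u^\circ\in U$ is fixed with the plant. A {\em test
reference} is a continuous function $r:[0,\infty)\to[y_{min},y_{max}]$
which equals $G(u^\circ)$ on $[0,t_1]$ and is constant on each interval
$[t_j+1,t_{j+1}]$. The controller {\em keeps pace with $h$, with accuracy
$\e$}, if for $x(0)=\Xi(u^\circ)$ and every test reference the
closed-loop trajectory exists for all $t\geq0$ and
$$ |e(t)|\leq\e\qquad\mbox{for all }t\in[t_j-1,t_j],\ j\geq1. $$
In words, the plant starts at rest and the $j$-th set-point change must
be completed within the time $h_j$. No large initial state occurs in this
experiment.

Our positive results use the {\em sampled saturating integrator}. It is
determined by sampling instants $0=\sigma_0<\sigma_1<\ldots$ and a
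continuous, strictly increasing function $H:U\to\rline$, which serves as
a model of $G$. Its output is $u(t)=u_j$ on $[\sigma_j,\sigma_{j+1})$,
where $u_0=u^\circ$ and
\begin{equation}\label{ssi}
 H(u_j)=\sat\big(H(u_{j-1})+e(\sigma_j)\big),\qquad j\geq1.
\end{equation}
Here $\sat$ is the projection onto the interval $H(U)$. For $H(u)=u/k$,
this rule simply adds $ke(\sigma_j)$ to the input and clips the result to
$U$.

Informally, our main result is the following. Let $m(\rho)$ bound the
open-loop overshoot factor for initial states at distance $\rho$ from
equilibrium, and consider the recursion
\begin{equation}\label{rec}
 R_0=R,\qquad R_j=m(R_{j-1})\,e^{-h_j}R_{j-1}.
\end{equation}
If $R_j\to0$, then \eqref{ssi} with $H=G$ can regulate from all states
within distance $R$ of the equilibria while keeping pace with $h+C$,
where $C$ depends on neither $R$ nor $h$. If $R_j\to\infty$ and $R\geq8$,
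then there is a plant with this $m$ for which {\em no controller} both
keeps pace with $h$ and regulates from distance $55R$. In particular, up
to these constants, the worst case price of a region of attraction of
radius $R$ is a time $\log m(R)$ per set-point change.

The two halves of this statement are Theorems \ref{fast} and
\ref{converse}. Theorem \ref{global} shows that global regulation is
always possible under our assumptions, with growing sampling intervals.
Theorem \ref{dichotomy} shows that global asymptotic stability of a
time-invariant loop can be guaranteed for all the plants with a given $m$
exactly when $m$ is bounded. In Section \ref{sec5} we also show that
global regulation needs prior knowledge of the plant, and that it cannot
always be achieved with locally Lipschitz inputs.

Low-gain integral control of stable nonlinear plants goes back to
\cite{DeLi}. The results of \cite{WeNa} were developed in
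\cite{LoWe22,LoWe23}, where the gain again depends on the set of initial
states. Related low-gain theorems, including one for a projected
integrator in discrete time, are in \cite{Si1,Si2}. The global results
known to us use additional structure, such as a linear plant with static
nonlinearities \cite{FlLoRy,LoRy} or contraction \cite{GiAsAnMa}.
Sampling an integrator slowly enough for the plant to settle is an old
idea \cite{As}. Our Lemma \ref{capture} is a dwell-time estimate of the
kind used in \cite{Mo,DeDeMo}.

The main contribution is the converse. It is known that stability for
constant inputs may be destroyed by converging inputs \cite{RySo,TeHe},
and that slow switching among stable nonlinear systems may cause
instability \cite{DeTa}. In those examples the harmful input is chosen
freely, whereas we must make every sufficiently fast controller generate
one. Obstructions to global stabilization by output feedback were found
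in \cite{MaPrDa}, for plants with finite escape times. The plants in
Section \ref{sec4} are stable and have no finite escape times.

\section{Nonlinear systems with rarely changing inputs}\label{sec2}

In this section we state our stability assumption and we estimate the
response of $\PPP$ to piecewise constant inputs. All norms are Euclidean.

\begin{framed}
\noindent{\bf Assumption 1.} We have $u_{min}<u_{max}$, and there exist a
Lipschitz function $\Xi:U\to\rline^n$, a number $\lambda>0$ and a
nondecreasing function $m:[0,\infty)\to[1,\infty)$ with the following
property. For every constant input $u\in U$ and every $x(0)\in\rline^n$,
the state trajectory exists for all $t\geq0$ and
\begin{equation}\label{decay}
 \|x(t)-\Xi(u)\|\leq m(\rho)\,e^{-\lambda t}\rho,\qquad
 \mbox{where }\rho=\|x(0)-\Xi(u)\|.
\end{equation}
\end{framed}

Nothing is assumed about nonconstant inputs, which may cause finite
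escape times. A bounded $m$ means uniform global exponential stability.
By allowing $m$ to grow, we cover all the globally asymptotically stable
plants considered in \cite{WeNa}:

\begin{proposition}\label{overshoot}
Let $\Xi$ be Lipschitz and suppose that, for every constant $u\in U$, all
the trajectories of $\PPP$ converge to $\Xi(u)$. Suppose also that there
are $\e_0,\lambda>0$ such that \eqref{decay} holds for all $u\in U$ and
$\rho\leq\e_0$, with a constant in place of $m(\rho)$. Then Assumption 1
holds.
\end{proposition}

\begin{proof}
Let $m(0)=1$, and let $m(\rho)$ be the supremum of
$e^{\lambda t}\|x(t)-\Xi(u)\|/\|x(0)-\Xi(u)\|$ over $t\geq0$, $u\in U$
and $0<\|x(0)-\Xi(u)\|\leq\rho$. To see that it is finite, it is enough
to consider the compact set of pairs $(x(0),u)$ with
$\e_0\leq\|x(0)-\Xi(u)\|\leq\rho$. For each such pair there is a $T$ with
$\|x(T)-\Xi(u)\|<\e_0$. By continuous dependence, the trajectories for
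nearby pairs satisfy the same inequality and are uniformly bounded on
$[0,T]$. After the time $T$ the local estimate applies, so the above
ratio is bounded near the given pair. Compactness completes the proof.
\end{proof}

\noindent{\bf Notation.} We choose the unit of time so that $\lambda=1$.
We denote by $\Delta$ the diameter of $\Xi(U)$ and we put
$$ m_0=m(2\Delta),\qquad
 B_R=\{x\in\rline^n\ |\ \|x-\Xi(u)\|\leq R\ \mbox{ for all }u\in U\}. $$
The set $B_{2\Delta}$ is compact and convex, and it contains every point
whose distance from $\Xi(U)$ is at most $\Delta$. We say that the
schedule $h$ {\em drains} $R>0$ if $R_j\to0$ in \eqref{rec}, and that it
{\em pumps} $R$ if $R_j\to\infty$. The next lemma shows that only a
borderline case lies between these two possibilities.

\begin{lemma}\label{schedules}
{\rm(a)} If $R_j<R_{j-1}$ for some $j$, then $h$ drains $R$.

{\rm(b)} If $h$ does not drain $R$, $c>0$ and $h-c$ is a schedule, then
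$h-c$ pumps $R$.

{\rm(c)} For every $m$ there is a schedule that drains every $R>0$.
\end{lemma}

\begin{proof}
We have $R_j/R_{j-1}=m(R_{j-1})e^{-h_j}$. If this ratio is less than 1,
then the next one is no larger, because $m$ and $h$ are nondecreasing.
This gives (a) by induction. In case (b) all the ratios for $h$ are at
least 1. The sequence for $h-c$ dominates the one for $h$, so its ratios
are at least $e^c$.

For (c), let $F(\rho)=m(\rho)\rho$ and $h_j=2+\log m(F^j(j))$, where
$F^j$ is the $j$-th iterate of $F$. This is a schedule. If $j\geq R$,
then $R_{j-1}\leq F^{j-1}(R)\leq F^j(j)$, so that
$R_j\leq e^{-2}R_{j-1}$ and (a) applies.
\end{proof}

\begin{lemma}\label{capture}
Suppose that Assumption 1 holds, $h$ is a schedule and $T\geq\log(2m_0)$.
Let $\sigma_0=0$ and $\sigma_j-\sigma_{j-1}\geq h_j+T$ for $j\geq1$, and
let the input have a constant value $u_j\in U$ on each interval
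$[\sigma_j,\sigma_{j+1})$. If $x(0)\in B_R$, then
$$ x(\sigma_j)\in B_{\max\{R_j,2\Delta\}}\qquad\mbox{for all }j\geq0. $$
\end{lemma}

\begin{proof}
Suppose that $x(\sigma_{j-1})\in B_\rho$ with
$\rho=\max\{R_{j-1},2\Delta\}$. By \eqref{decay},
$$ \|x(\sigma_j)-\Xi(u_{j-1})\|\leq m(\rho)e^{-h_j-T}\rho. $$
The right-hand side is at most $R_j/2$ if $\rho=R_{j-1}$, and at most
$\Delta$ if $\rho=2\Delta$. Replacing $\Xi(u_{j-1})$ by any other point
of $\Xi(U)$ adds at most $\Delta$, and
$\max\{R_j/2,\Delta\}+\Delta\leq\max\{R_j,2\Delta\}$.
\end{proof}

\section{The closed-loop system}\label{sec3}

In this section we connect $\PPP$ to the controller \eqref{ssi}. The
input is piecewise constant, so that by Assumption 1 the closed-loop
trajectories exist for all $t\geq0$ whenever $\sigma_j\to\infty$.

\begin{framed}
\noindent{\bf Assumption 2.} Assumption 1 holds, and for some $\mu>0$,
$$ G(v_1)-G(v_2)\geq\mu(v_1-v_2)\qquad
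 \mbox{for all }v_1,v_2\in U\mbox{ with }v_1>v_2. $$
\end{framed}

This implies that $\Delta>0$. We call the increasing function $H$ {\em
admissible} if $H$ and $H^{-1}$ are Lipschitz and there is $q\in[0,1)$
such that
\begin{equation}\label{model}
 |(G-H)(v_1)-(G-H)(v_2)|\leq q\,|H(v_1)-H(v_2)|\qquad
 \mbox{for all }v_1,v_2\in U.
\end{equation}
The choice $H=G$ is admissible with $q=0$. If $L$ is a Lipschitz constant
of $G$ and $0<k\leq1/L$, then $H(u)=u/k$ is admissible with $q=1-\mu k$.
We denote by $\alpha$ a Lipschitz constant of $\Xi\circ H^{-1}$, and by
$\delta$ one of $g$ on $B_{2\Delta}$. We put
$$ N=\frac{4\alpha}{1-q},\qquad \kappa=\frac{1+q}{2},\qquad
 T_0=\log\big(2m_0(1+\alpha\delta+N\delta)\big). $$

\begin{lemma}\label{local}
Suppose that Assumption 2 holds, $H$ is admissible, all the sampling
intervals have length at least $T_0$ and $r\in(y_{min},y_{max})$ is
constant. Let $E(t)=\|x(t)-\Xi(u_r)\|+|u(t)-u_r|$. There is a constant
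$c$, depending only on $\PPP$ and $H$, such that if
$x(\sigma_i)\in B_{2\Delta}$, then
$$ E(t)\leq c\,\kappa^{j-i}E(\sigma_i)\qquad
 \mbox{for all }t\in[\sigma_j,\sigma_{j+1}),\ j\geq i. $$
\end{lemma}

\begin{proof}
Put $\theta=m_0e^{-T_0}\leq1/2$, $\xi_j=\|x(\sigma_j)-\Xi(u_j)\|$ and
$\eta_j=|H(u_j)-H(u_r)|$. If $x(\sigma_j)\in B_{2\Delta}$, then
$\|x(\sigma_{j+1})-\Xi(u_j)\|\leq\theta\xi_j\leq\Delta$. Hence
$x(\sigma_j)\in B_{2\Delta}$ for all $j\geq i$, and $e(\sigma_{j+1})$
differs from $G(u_r)-G(u_j)$ by at most $\delta\theta\xi_j$. The function
$\sat$ is nonexpansive and fixes $H(u_r)$. Therefore \eqref{ssi} and
\eqref{model} give
\begin{align*}
 \eta_{j+1}&\leq q\eta_j+\delta\theta\xi_j,\\
 \xi_{j+1}&\leq\theta\xi_j+\alpha(\eta_j+\eta_{j+1})
 \leq\theta(1+\alpha\delta)\xi_j+2\alpha\eta_j.
\end{align*}
Since $\theta(1+\alpha\delta+N\delta)=1/2\leq\kappa$ and
$2\alpha+Nq=\kappa N$, we obtain
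$\xi_{j+1}+N\eta_{j+1}\leq\kappa(\xi_j+N\eta_j)$. The quantities
$\xi_j+N\eta_j$ and $E(\sigma_j)$ are bounded by constant multiples of
each other. Finally, $\|x(t)-\Xi(u_j)\|\leq m_0\xi_j$ on
$[\sigma_j,\sigma_{j+1})$.
\end{proof}

\begin{theorem}\label{global}
Suppose that Assumption 2 holds, $H$ is admissible, $h$ is a schedule and
$\sigma_j-\sigma_{j-1}\geq h_j+T_0$ for all $j\geq1$. Then, for any
$u^\circ\in U$, the controller \eqref{ssi} regulates $\PPP$ from $B_R$
for every $R$ that is drained by $h$. In particular, the sampling
instants can be chosen so that it regulates $\PPP$ globally.
\end{theorem}

\begin{proof}
If $R_j\to0$, then Lemma \ref{capture} gives an $i$ with
$x(\sigma_i)\in B_{2\Delta}$, and Lemma \ref{local} gives the
convergence. For the last statement use Lemma \ref{schedules}(c).
\end{proof}

With $H(u)=u/k$, this design needs only bounds on the open-loop data
listed above. With $H=G$, one sample per set-point change is enough:

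\begin{theorem}\label{fast}
Suppose that Assumption 2 holds, $H=G$ and $\e>0$. There is a constant
$C$, depending only on $\e,\Delta,m_0,\alpha$ and $\delta$, with the
following property. For every schedule $h$, the sampling instants can be
chosen so that \eqref{ssi} keeps pace with $h+C$, with accuracy $\e$, and
regulates $\PPP$ from $B_R$ for every $R$ that is drained by $h$.
\end{theorem}

\begin{proof}
Choose $T\geq T_0$ with $4\delta\Delta m_0e^{-T}\leq\e$ and put $C=2T$.
Let $t_j$ be the times \eqref{times} for the schedule $h+C$, and let
$\sigma_j=t_{j+1}-T-1$ for $j\geq1$. Then $\sigma_1=h_1+T+2$ and
$\sigma_j-\sigma_{j-1}=h_j+2T$ for $j\geq2$, so that Theorem \ref{global}
gives the regulation.

Now apply a test reference, with $x(0)=\Xi(u^\circ)$. Since
$\sigma_1>t_1$, we have $e=0$ on $[0,t_1]$. As in the proof of Lemma
\ref{local}, $x(\sigma_j)\in B_{2\Delta}$ for all $j$. For
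$t\in[\sigma_j+T,\sigma_{j+1}]$ we therefore have
$\|x(t)-\Xi(u_j)\|\leq2\Delta m_0e^{-T}\leq\Delta$, whence
\begin{equation}\label{settled}
 |y(t)-G(u_j)|\leq\e/2.
\end{equation}
Using this at the end of the preceding sampling interval, we see from
\eqref{ssi} that $|G(u_j)-r(\sigma_j)|\leq\e/2$ for $j\geq1$. The
reference is constant on $[\sigma_j,t_{j+1}]$, because
$\sigma_j\geq t_j+1$. Using \eqref{settled} again, we get $|e|\leq\e$ on
$[\sigma_j+T,\sigma_j+T+1]=[t_{j+1}-1,t_{j+1}]$.
\end{proof}

\section{Finding a plant that defeats every faster controller}
\label{sec4}

In this section we prove the converse of Theorem \ref{fast}. The plant
will be the first order lag
\begin{equation}\label{lag}
 \dot{\bar x}=u-\bar x,\qquad y=\bar x,\qquad U=[-2,2],\qquad u^\circ=-1,
\end{equation}
together with a further state $z\in\rline^2$. When $z$ is large, it can
add to the output a signal that imitates a test reference. A controller
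that keeps pace must answer by moving the state of the lag back and
forth, and each such move multiplies $\|z\|$ by $m(R_j)$. We must
arrange that a constant input can collect at most one of these factors,
from any initial state.

Fix a nondecreasing $m:[0,\infty)\to[1,\infty)$, a number $R\geq8$ and a
schedule $h$ that pumps $R$. Define $t_j$ by \eqref{times}. (The
construction and the two lemmas below also work with any $t_1\geq3$, and
this will be used once in Section \ref{sec5}.) For $j\geq0$ put
$$ a_j=\log m(R_j),\qquad W_j=\log R_j+t_{j+1}+1. $$
By Lemma \ref{schedules}(a), the sequence $(R_j)$ is nondecreasing.
Hence \eqref{rec} gives
\begin{equation}\label{steps}
 W_{j+1}-W_j=a_j\geq h_{j+1}\geq2.
\end{equation}
On the half-plane $z_1>0$ we use the coordinates
$$ \tau=z_2/z_1,\qquad w=\log\|z\|+\tau, $$
which map it diffeomorphically onto $\rline^2$. The variable $\tau$ will
be a clock, and $w$ will record the factors collected so far.

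All the functions chosen below are of class $C^\infty$. Let $\varphi_j$
and $\psi_j$ take values in $[0,1]$. We require that $\varphi_j=1$ on
$[t_j,t_{j+1}-1]$, with support in
$I_j=(t_j-\frac12,t_{j+1}-\frac12)$, and that $\psi_j=1$ on
$[W_j,W_{j+1}]$, with support in $(W_j-1,W_{j+1}+1)$. The intervals $I_j$
are disjoint. Define
\begin{equation}\label{pump}
 A(z)=\sum_{j\geq0}(-1)^{j+1}a_j\,\varphi_j(\tau)\,\psi_j(w)
\end{equation}
for $z_1>0$, and $A(z)=0$ for $z_1\leq0$. The $j$-th term has compact
support in the open half-plane, and on this support
\begin{equation}\label{support}
 \log\|z\|=w-\tau>W_j-1-t_{j+1}=\log R_j.
\end{equation}
Since $R_j\to\infty$, the sum is locally finite in $\rline^2$. Thus $A$
is smooth, and it vanishes for $\|z\|\leq R$.

Let $\beta$ be nondecreasing, with $\beta=-1$ on $(-\infty,0]$ and
$\beta=1$ on $[\frac14,\infty)$. Define a smooth test reference $r^*$ by
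$$ r^*(t)=-1\quad(t\leq t_1),\qquad
 r^*(t)=(-1)^{j+1}\beta(t-t_j)\quad(t_j\leq t\leq t_{j+1},\ j\geq1). $$
Note that $r^*=(-1)^j$ on $[t_j-1,t_j]$ for $j\geq1$. The set
$$ Z=\bigcup_{j\geq0}\{z\ |\ z_1>0,\ t_j\leq\tau\leq t_{j+1},\
 W_j\leq w\leq W_{j+1}\} $$
is a locally finite union of compact sets, by the estimate in
\eqref{support}. Hence it is a closed subset of $\rline^2$, and it lies
in the open set $\Omega=\{z\ |\ z_1>0,\ \|z\|>R\}$. Using a cutoff
function, we obtain a smooth $d:\rline^2\to\rline$ which vanishes outside
$\Omega$ and satisfies
$$ d(z)=-r^*(\tau)-\tfrac32e^{-\tau}\qquad\mbox{for all }z\in Z. $$
Finally, let $p$ be nondecreasing, with $p=0$ on $(-\infty,-\frac14]$ and
$p=1$ on $[\frac14,\infty)$. Let $\chi$ take values in $[0,1]$, with
$\chi=0$ near $0$ and $\chi=1$ on $[1,\infty)$. The plant $\PPP^*$ has
the state $x=(x_1,z)\in\rline^3$, with $U$ and $u^\circ$ as in
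\eqref{lag}, and its equations are
\begin{equation}\label{bad}
\begin{aligned}
 \dot x_1&=u-x_1,\qquad y=x_1+d(z),\\
 \dot z&=\big[-1+A(z)\,p'(x_1)(u-x_1)\big]z
 +\chi(\|z\|)\frac{z_1^2}{\|z\|^2}
 \begin{bmatrix}-z_2\\ z_1\end{bmatrix}.
\end{aligned}
\end{equation}
If $z(0)=0$, then $\PPP^*$ behaves exactly like \eqref{lag}. The last
term in \eqref{bad} is a rotation, which does not affect $\|z\|$. The
sign of $z_1$ is preserved, and $\dot\tau=\chi(\|z\|)$ when $z_1>0$. In
particular,
\begin{equation}\label{clock}
 \dot\tau=1,\qquad \dot w=A(z)\,\frac{\dd}{\dd t}p(x_1)\qquad
 \mbox{while }z\in\Omega.
\end{equation}

\begin{lemma}\label{inclass}
The plant $\PPP^*$ satisfies Assumption 2 with $\lambda=1$, the given
$m$, $\Xi(u)=(u,0,0)$ and $G(u)=u$. For every measurable input with
values in $U$, its trajectories exist for all positive and negative
times.
\end{lemma}

\begin{proof}
On a bounded time interval $x_1$ is bounded, and so is $\tau$ if $z_1>0$.
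Thus only finitely many terms of \eqref{pump} are met, and $\|z\|$ grows
at most exponentially. This proves the last statement.

Let $u$ be constant. Since $|x_1(t)-u|=e^{-t}|x_1(0)-u|$ and $m\geq1$ is
nondecreasing, it is enough to show that
\begin{equation}\label{zdecay}
 \|z(t)\|\leq m(\|z(0)\|)\,e^{-t}\|z(0)\|.
\end{equation}
The complement of $\Omega$ is forward invariant, and there
$e^t\|z(t)\|$ is constant. So we may assume that $z(0)\in\Omega$ and
consider only the times before $z$ leaves $\Omega$. For these times,
\eqref{clock} gives
$$ \|z(t)\|=e^{w(t)-w(0)}e^{-t}\|z(0)\|. $$
If $\dot w$ is never positive, we are done. Otherwise, let $j$ be the
least index such that $\dot w>0$ at some moment with $\tau\in I_j$.

We claim that $w$ can increase only while $\tau\in I_j$. At the moment
just mentioned $w<W_{j+1}+1$, and $w$ cannot cross this level while
$\tau\in I_j$, because $\psi_j$ vanishes from there on. The function
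$x_1$ is monotone and the signs in \eqref{pump} alternate, so that
$\dot w\leq0$ while $\tau\in I_{j+1}$. For $i\geq j+2$ we have
$W_{j+1}+1\leq W_i-1$ by \eqref{steps}, so that $\psi_i(w)=0$ and $w$
stays constant while $\tau\in I_i$. This proves the claim.

The total variation of $p(x_1)$ is at most 1, and hence
$w(t)-w(0)\leq a_j$. Let $t^*$ be the infimum of the times at which
$\dot w>0$. Then $z(t^*)$ lies in the support of the $j$-th term of
\eqref{pump}, and $\|z\|$ is nonincreasing on $[0,t^*]$. By
\eqref{support}, $\|z(0)\|\geq R_j$. Thus
$e^{a_j}=m(R_j)\leq m(\|z(0)\|)$, which proves \eqref{zdecay}.
\end{proof}

\begin{lemma}\label{lift}
Let $J\geq0$ and let $\bar x$ be a trajectory of \eqref{lag} on
$[t_J,\infty)$, with input $u$. Assume that $\bar x(0)=-1$ if $J=0$, and
that $|r^*(t_J)-\bar x(t_J)|\leq\frac12$ if $J\geq1$. Apply the same
input to $\PPP^*$, starting at the time $t_J$ from
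\begin{equation}\label{start}
 x_1=\bar x(t_J)+\tfrac32e^{-t_J},\qquad \tau=t_J,\qquad w=W_J.
\end{equation}
Then the output of $\PPP^*$ is $y=\bar x-r^*$ on $[t_J,t_J+1]$. If
moreover
\begin{equation}\label{pace}
 |r^*(t)-\bar x(t)|\leq\tfrac12\qquad
 \mbox{for all }t\in[t_j-1,t_j],\ j>J,
\end{equation}
then $y=\bar x-r^*$ on $[t_J,\infty)$ and $\|z(t)\|\to\infty$.
\end{lemma}

\begin{proof}
We have $x_1(t)=\bar x(t)+\frac32e^{-t}$, and $\frac32e^{-t}<\frac14$ for
$t\geq2$. Hence the assumption on $\bar x(t_J)$ gives
$(-1)^Jx_1(t_J)\geq\frac14$.

Suppose that at some time $t_j$, $j\geq J$, we have $\tau=t_j$, $w=W_j$
and $(-1)^jx_1\geq\frac14$. Then $p(x_1(t_j))$ is 1 for even $j$ and 0
for odd $j$. For $t\in[t_j,t_{j+1}]$ consider the curve
\begin{equation}\label{curve}
 \tau(t)=t,\qquad
 w(t)=W_j+(-1)^{j+1}a_j\big[p(x_1(t))-p(x_1(t_j))\big].
\end{equation}
Along it $W_j\leq w\leq W_{j+1}$, so that it lies in $Z$ and satisfies
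$\|z\|\geq R_j$. On $[t_j,t_{j+1}-1]$ we have $A=(-1)^{j+1}a_j$ along
this curve. Hence it solves \eqref{clock} there, and by uniqueness it is
the trajectory $z$. The definition of $d$ gives $y=\bar x-r^*$. Taking
$j=J$, we obtain the first statement.

If \eqref{pace} holds, then $(-1)^{j+1}x_1\geq\frac14$ on
$[t_{j+1}-1,t_{j+1}]$. Thus $p(x_1)$ is constant on this interval, and
\eqref{curve} solves \eqref{clock} there as well. It ends with
$w(t_{j+1})=W_j+a_j=W_{j+1}$. The second statement follows by induction
on $j$.
\end{proof}

\begin{theorem}\label{converse}
Let $m:[0,\infty)\to[1,\infty)$ be nondecreasing, let $R\geq8$ and
suppose that the schedule $h$ pumps $R$. Then the smooth third order
plant $\PPP^*$ satisfies Assumption 2 with this $m$, and it has a state
$x^*\in B_{55R}$ with the following property. For every controller that
keeps pace with $h$, with accuracy $\frac12$, the closed-loop trajectory
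with $x(0)=x^*$ and the constant reference $r=0$ satisfies
$$ \lim_{t\to\infty}\|x(t)\|=\infty,\qquad
 \limsup_{t\to\infty}|e(t)|\geq\tfrac12. $$
\end{theorem}

\begin{proof}
Assumption 2 holds by Lemma \ref{inclass}. Let $x^*$ be the state
\eqref{start} for $J=0$. It has $x_1=\frac12$ and $\|z\|=e^4R$, so that
it lies in $B_{55R}$.

First run the loop from $\Xi(u^\circ)=(-1,0,0)$ with the test reference
$r^*$. Then $z=0$ at all times, and we obtain an input $u$ and a
trajectory $\bar x$ of \eqref{lag} which satisfies \eqref{pace} with
$J=0$. The input $u$ is the response of the controller to the error
$r^*-\bar x$.

Now apply $u$ to $\PPP^*$, starting from $x^*$. By Lemma \ref{lift}, the
state tends to infinity and $0-y=r^*-\bar x$. This is the same error
signal as before, so we have found the closed-loop trajectory for $r=0$.
Finally, on $[t_j,t_j+\frac14]$, $j\geq1$, the function $r^*$ changes by
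2, while $\bar x$ changes by at most 1, since $|\dot{\bar x}|\leq4$.
Hence $|e|\geq\frac12$ at one end of each such interval.
\end{proof}

\begin{remark}\label{laws}{\rm
For $\PPP^*$ we have $\Delta=4$ and $g(x)=x_1$ on $B_8$. Thus, for these
plants and $\e=\frac12$, the constant $C$ in Theorem \ref{fast} depends
only on $m(8)$, and the two theorems match up to this constant and the
factor 55. We mention two special cases.

The constant schedule $h_j=S$ drains $R$ if $S>\log m(R)$, and it pumps
$R$ if $S<\log m(R)$. So regulation from $B_R$ is always compatible with
a time $\log m(R)+C+2$ per set-point change. For $R\geq8$, regulation
from $B_{55R}$ is in the worst case incompatible with any time $S$ such
that $2\leq S<\log m(R)$.

If $m(\rho)=\max\{1,\rho\}^a$ with $a>0$, then as long as
$R_0,\ldots,R_{j-1}\geq1$ we have
$$ \log R_j=(1+a)^j\Big[\log R-\sum_{i=1}^j\frac{h_i}{(1+a)^i}\Big]. $$
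Hence $h$ drains every $R$ if $\sum_jh_j(1+a)^{-j}=\infty$, and otherwise
it pumps all large $R$. For this $m$, the divergence of the series is the
exact worst case condition for global regulation at the pace $h$, up to
the additive constant $C$.}
\end{remark}

\section{The limits of global regulation}\label{sec5}

When $m$ is unbounded, the globally regulating controller from Theorem
\ref{global} becomes ever slower. Moreover, its design depends on $m$,
and its output jumps. In this section we examine these three features in
turn.

Consider a time-invariant controller whose state $c$ lies in a metric
space $\Cscr$. A periodic timer may be part of $c$. We say that it {\em
globally stabilizes} $\PPP$ if, for each constant
$r\in(y_{min},y_{max})$, there is a nonempty bounded set
$\Ascr_r\subset\{\Xi(u_r)\}\times\Cscr$ with two properties. First,
$\Ascr_r$ is Lyapunov stable. Second, the closed-loop trajectories
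starting in any bounded set exist for all $t\geq0$, stay in a bounded set
and converge to $\Ascr_r$ uniformly. For a closed loop described by a
locally Lipschitz differential equation on a Euclidean space, with
$\Ascr_r$ a point, this is the usual global asymptotic stability.

\begin{theorem}\label{dichotomy}
For a nondecreasing $m:[0,\infty)\to[1,\infty)$, the following statements
are equivalent.

{\rm(a)} Every plant satisfying Assumption 2 with this $m$ is globally
stabilized by some time-invariant controller.

{\rm(b)} The function $m$ is bounded.

\noindent If {\rm(b)} holds, then \eqref{ssi} is such a controller, for
any admissible $H$ and any sufficiently long constant sampling period.
\end{theorem}

\begin{proof}
Assume (b) and let the period be at least $S+T_0$, where
$S=2+\log\sup m$. The state of the controller consists of $u$ and a
timer. Let $\Ascr_r$ be the set where $x=\Xi(u_r)$ and $u=u_r$. The time
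until the first sample is at most one period. By \eqref{decay} and the
continuity of \eqref{ssi}, up to and including this sample, bounded sets
of states remain bounded and states close to $\Ascr_r$ remain close to
it. From then on Lemma \ref{capture} applies with $h_j=S$, for which
$R_j\leq e^{-2j}R$. Thus $B_{2\Delta}$ is reached after a number of
samples that is uniform on bounded sets. Lemma \ref{local} now gives
uniform convergence. It also gives stability, because $B_{2\Delta}$ is a
neighbourhood of $\Xi(u_r)$.

Assume now that $m$ is unbounded. Choose $R\geq8$ with $m(R)\geq e^3$ and
put $h_j=\log m(e^{j-1}R)-1$. This is a schedule, $h_j\to\infty$ and
$R_j=e^jR$. Suppose that some controller globally stabilizes the
corresponding plant $\PPP^*$. Let $\Sigma$ be the loop formed by this
controller and \eqref{lag}, which we identify with the part $z=0$ of the
closed-loop system. Let $N_+$ and $N_-$ be the sets of states of $\Sigma$
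within distance $\frac12$ of $\Ascr_1$ and $\Ascr_{-1}$, respectively.
They are nonempty and bounded, and $|\bar x\mp1|\leq\frac12$ on $N_\pm$.

Start $\Sigma$ in $N_-$ at the time $t_1$ and apply the reference $r^*$
on $[t_1,t_1+1]$. By the first statement of Lemma \ref{lift}, this motion
is reproduced by the loop containing $\PPP^*$, with $r=0$ and the initial
state \eqref{start}. These initial states form a bounded set. Hence the
motion exists, and the states of $\Sigma$ at the time $t_1+1$ form a
bounded set. The same is true for $N_+$ and $[t_2,t_2+1]$. By the uniform
convergence for $r=1$ and $r=-1$, there is an $S$ such that from these
two bounded sets $\Sigma$ enters $N_+$ and $N_-$, respectively, within
the time $S$, and stays there while the reference is unchanged.

Choose an odd $J$ with $h_J\geq S+2$, start $\Sigma$ in $N_-$ at the time
$t_J$ and apply $r^*$. All the upward transitions of $r^*$ have the same
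shape, and so do all the downward ones. By time invariance and induction,
\eqref{pace} holds. Lemma \ref{lift} turns this motion into an unbounded
closed-loop trajectory of $\PPP^*$ with $r=0$, which is a contradiction.
\end{proof}

For stable linear plants with suitable input nonlinearities there are
adaptive integrators that need no bounds on the dynamics \cite{LoRy}. For
our class of plants there is no such controller.

\begin{proposition}\label{nouniversal}
No single controller globally regulates all the smooth third order plants
that satisfy Assumption 2, for some $m$, with $U=[-2,2]$, $\lambda=1$ and
$G(u)=u$.
\end{proposition}

\begin{proof}
Suppose that there is such a controller. Let $r$ be a smooth function on
$\rline$ which equals $r_\infty\in\{-1,1\}$ for large $t$. The plant
$$ \dot x_1=u-x_1,\qquad \dot z=-z,\qquad
 y=x_1+r_\infty-r(-\log\|z\|), $$
with $y=x_1$ for $z=0$, belongs to the class. With $\|z(0)\|=1$ and the
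constant reference $r_\infty$, its error is $r(t)-x_1(t)$. Hence the loop
formed by the controller and \eqref{lag} tracks every such $r$
asymptotically.

Start this loop with $\bar x(0)=-1$. By causality, we can choose
$t_1\geq3$ and then $2\leq h_1\leq h_2\leq\ldots$ successively, so large
that \eqref{pace} holds with $J=0$. Let $R=8$, and let
$m(\rho)=e^{h_{j+1}+1}$ for $e^jR\leq\rho<e^{j+1}R$, $j\geq0$, with
$m=1$ on $[0,R)$. Then $R_j=e^jR$, so that $h$ pumps $R$. By Lemmas
\ref{inclass} and \ref{lift}, the corresponding $\PPP^*$ belongs to the
class and has an unbounded closed-loop trajectory with $r=0$.
\end{proof}

Next we show that even for bounded $m$, one cannot in general use the
saturating integrator of \cite{WeNa}, or any other controller whose
output has a locally bounded rate of change.

\begin{proposition}\label{jumps}
Let $U=[-2,2]$ and $\gamma=(1+x_3^2)(u-x_2)$. The plant
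$$ \dot x_1=u-x_1,\qquad \dot x_2=\gamma,\qquad
 \dot x_3=-x_3+\frac{x_3^3\gamma^2}{4(1+\gamma^4)},\qquad y=x_1 $$
satisfies Assumption 2 with $\lambda=1$ and $m=\frac32$. It is not
globally regulated by any controller that produces only locally Lipschitz
inputs.
\end{proposition}

\begin{proof}
Here $\Xi(u)=(u,u,0)$ and $G(u)=u$. Put $K=1+x_3^2$ and
$\phi(s)=s^2/(1+s^4)$. Then $\dot K\leq K^2/2$. For locally Lipschitz $u$
we have $\dot\gamma=(\dot K/K)\gamma+K(\dot u-\gamma)$, so that almost
everywhere
\begin{equation}\label{gam}
 \frac{\dd}{\dd t}|\gamma|\leq K\Big(|\dot u|-\frac{|\gamma|}{2}\Big).
\end{equation}
For constant $u$, this implies that on any interval of existence
$$ \frac14\int x_3^2\,\phi(\gamma)\,\dd t\leq
 \frac12\int_0^\infty\frac{\phi(s)}{s}\,\dd s=\frac{\pi}{8}. $$
Hence $|x_3(t)|\leq e^{\pi/8}e^{-t}|x_3(0)|$, where $e^{\pi/8}<\frac32$.
Both $|x_1-u|$ and $|x_2-u|$ decay at least as fast as $e^{-t}$, so that
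Assumption 2 holds.

Suppose that a controller as stated regulates globally. Run it with
$x_1(0)=r$ for two different references $r$. If both inputs were
constant, then they would equal these references, and both errors would
vanish identically. This is impossible, since equal errors produce equal
inputs. So in one of the runs $u(T)\neq u(0)$ for some $T>0$. Let $L$ be
a Lipschitz constant of this $u$ on $[0,T]$.

The input does not depend on $x_2(0)$ and $x_3(0)$. Take $x_2(0)=u(0)$
and $x_3(0)>0$. Then $|\gamma|\leq2L$ on $[0,T]$, by \eqref{gam}. The
positive function $\omega=x_3^{-2}$ satisfies
$\dot\omega=2\omega-\phi(\gamma)/2$. Therefore
$$ \omega(T)\leq e^{2T}\omega(0),\qquad
 \int_0^T\gamma^2\,\dd t\leq2(1+16L^4)\,e^{2T}\omega(0). $$
On the other hand,
$$ |u(T)-u(0)|\leq|u(T)-x_2(T)|+\int_0^T|\gamma|\,\dd t
 \leq2L\omega(T)+\Big(T\int_0^T\gamma^2\,\dd t\Big)^{1/2}. $$
Letting $x_3(0)\to\infty$ gives $u(T)=u(0)$, a contradiction.
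\end{proof}

The cutoff functions in Section \ref{sec4} served to match \eqref{rec}
exactly. The conflict between speed and global regulation occurs already
for the following cubic plant, with $U=[-2,2]$ and $v\in\rline^2$:
\begin{equation}\label{cubic}
\begin{aligned}
 \dot x_1&=u-x_1,\qquad \dot x_2=-x_3+12x_2(u-x_1)^2,\qquad
 \dot x_3=x_2-(1+x_2^2)x_3,\\
 \dot v&=(2x_2x_3-1-\|v\|^2)\,v+x_3\begin{bmatrix}-v_2\\ v_1\end{bmatrix},
 \qquad y=x_1+v_1.
\end{aligned}
\end{equation}
When started at an equilibrium, it behaves like \eqref{lag}. We say that
a controller {\em follows slow references} if there is an $s>0$ such
that, in its loop with \eqref{lag} and $\bar x(0)=-1$, we have
$|e|\leq\frac14$ at all times for every reference with $r(0)=-1$,
$|r|\leq\frac32$ and Lipschitz constant $s$. This is the usual behaviour
of exponentially stable time-invariant loops, see \cite[Chapter 9]{Kh}.

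\begin{proposition}\label{poly}
The plant \eqref{cubic} satisfies Assumption 2, for some $\lambda>0$ and
some $m$. No controller that follows slow references regulates it
globally.
\end{proposition}

\begin{proof}
Let $u$ be constant and $\zeta=u-x_1$. The proper function
$V=(x_2^2+x_3^2)e^{12\zeta^2}+\zeta^2$ of $(\zeta,x_2,x_3)$ satisfies
$\dot V\leq-2x_3^2-2\zeta^2$. By LaSalle's principle
$(\zeta,x_2,x_3)\to0$, and then $v\to0$. The equations for
$(\zeta,x_2,x_3,v)$ do not depend on $u$, and their linearization at zero
is Hurwitz. Proposition \ref{overshoot} gives Assumption 1, and $G(u)=u$.

Now close the loop with $r=0$. For a large $L$, start from $x_1=-1$,
$x_2=L+4$, $x_3=1/x_2$ and $v=(1,0)$, and consider the trajectory for as
long as it exists and $x_2\geq L$. The product $\nu=x_2x_3$ satisfies
$$ \dot\nu=x_2^2(1-\nu)+(12\zeta^2-1)\nu-\nu^2/x_2^2,\qquad
 \zeta^2\leq16. $$
Put $b=250/L^2$ and assume that $b\leq0.1$. The sign of $\dot\nu$ at
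$\nu=1\pm b$ shows that $|\nu-1|\leq b$. The equation for $v$ then gives
$|\,\|v\|^2-1|\leq2b$, so that $\frac34\leq\|v\|\leq\frac32$ and
$\|\dot v\|\leq\frac32(4b+1.1/L)$. Choose $L$ so large that the last
bound is at most $s$. The controller sees the error $-v_1-x_1$, as in its
loop with \eqref{lag} for the slow reference $-v_1$. By causality,
$|v_1+x_1|\leq\frac14$.

The angle $\vartheta$ of $v$ starts from 0 and satisfies
$\dot\vartheta=x_3\geq0.9/x_2$, while
$$ \dot x_2=-\dot\vartheta+12x_2\dot x_1^2. $$
Hence, while $\vartheta$ moves from $i\pi$ to $(i+1)\pi$, the variable
$x_2$ is never more than $\pi$ below its value at the start of this half
turn. If the half turn is completed, then $x_1$ has changed by at least
1. Integrating over it, we get
$$ 1\leq\int x_2\dot x_1^2\,\dd t\cdot\int\frac{\dd t}{x_2}
 \leq\frac{\pi}{0.9}\int x_2\dot x_1^2\,\dd t. $$
So the net change of $x_2$ over the half turn is at least
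$10.8/\pi-\pi>0$. It follows that $x_2\geq L+4-\pi>L$ for as long as the
trajectory exists, and the state cannot converge to $\Xi(0)=0$.
\end{proof}

\begin{remark}{\rm
Theorems \ref{converse} and \ref{dichotomy} concern the worst plant with
a given $m$. A particular plant may allow a faster controller. For
instance, $m$ depends on the coordinates, and Theorem \ref{fast} may be
applied in the most favourable ones. These theorems also rely on the
controller measuring only the error. Within this setting, they show that
the loss of speed noted in \cite{WeNa} cannot be removed by a better
design. A guarantee of more speed than \eqref{rec} allows must use
information about the plant beyond its decay estimate \eqref{decay} and
its behaviour near the equilibria.}
\end{remark}

\end{document}
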